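# Optimal Complexity of Max-Structured Nonconvex Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing the maximum of $m$ smooth nonconvex functions is a basic nonconvex-concave minimax problem. The known methods that solve it with $\mathcal O(\epsilon^{-2})$ first-order oracle calls either need a regularity condition such as strict complementarity or pay a factor of $m$. Otherwise, the best rates are $\epsilon^{-5/2}$ for game stationarity and $\epsilon^{-3}$ for optimization stationarity, and both are optimal for general nonconvex-concave problems. We show that neither is optimal for a finite maximum. With no regularity condition and only logarithmic dependence on $m$, our algorithm, *ratcheted* PLDA, finds a game-stationary point, with the dual residual measured in the maximum norm, in $\tilde{\mathcal O}(\epsilon^{-2})$ calls. It finds an optimization-stationary point in $\tilde{\mathcal O}(\epsilon^{-8/3})$ calls. More generally, gradient tolerance $\epsilon$ and complementarity tolerance $\delta\gtrsim\epsilon^2$ cost $\tilde{\mathcal O}(\epsilon^{-2}+\epsilon^{-4/3}\delta^{-2/3})$ calls. We prove that this whole trade-off is optimal for deterministic algorithms, up to logarithmic factors.

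## 1. Introduction

Worst-group risk minimization, robust learning over finitely many scenarios and inequality-constrained programming all lead to the max-structured problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x):=\max_{1\le i\le m}c_i(x)=\max_{y\in\mathcal Y}F(x,y),\qquad F(x,y):=\langle y,c(x)\rangle. \tag{1.1}$$

Here each $c_i$ is smooth and possibly nonconvex, and $\mathcal Y$ is the probability simplex. A first-order oracle call returns $\nabla_yF(x,y)=c(x)$ and $\nabla_xF(x,y)=J(x)^\top y$, where $J$ is the Jacobian of $c$. This corresponds to one forward and one backward pass.

Smoothed gradient descent ascent (GDA) [19] reaches game stationarity (GS) on nonconvex-concave problems in $\mathcal O(\epsilon^{-4})$ iterations. On (1.1) it needs only $\mathcal O(\epsilon^{-2})$ under strict complementarity, with an instance-dependent constant. The paper [1] extends this scheme to smoothed proximal linear descent ascent (PLDA). It obtains $\mathcal O(\epsilon^{-2})$ under a dual Kurdyka-Łojasiewicz (KŁ) condition with exponent in $(0,\frac12]$, and leaves the max-structured problem as future work. Li, Zhu and So [11] cover that problem, again under regularity conditions.

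Without regularity, the proximal linear method [5] takes $\mathcal O(\epsilon^{-2})$ steps, but forming each Jacobian costs $m$ calls. Multi-loop methods avoid this cost. They need $\tilde{\mathcal O}(\epsilon^{-5/2})$ calls for GS [12, 15] and $\tilde{\mathcal O}(\epsilon^{-3})$ for optimization stationarity (OS) [17, 21]; the works [15, 21] also allow non-Euclidean geometry. Recent lower bounds [16, 18, 20] show that these exponents cannot be improved for general nonconvex-concave problems. This leaves the following question: **Can a maximum of many nonconvex functions be handled at the rate $\epsilon^{-2}$ of a single one, with no regularity assumption?**

We show that the answer is yes for GS and no for OS, and we determine the trade-off in between.

Our algorithm takes proximal linear steps with an estimated Jacobian. When the estimate is too poor for a step, a rank-one correction reduces its error in a Frobenius norm weighted by the multipliers. The difficulty is that the multipliers keep moving to new rows, which undoes this progress. We therefore replace the softmax penalty [14] by a penalty that remembers the largest weight each row has carried. Descent on this penalty keeps the *sum of the running maxima* bounded. One Jacobian estimate can then serve a long nonconvex trajectory.

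Table 1: First-order oracle complexities for (1.1).

| | **Measure** | **Oracle Compl.** | **Add. Asm.** |
|---|---|---|---|
| Smoothed GDA/PLDA [19, 1] | GS | $\mathcal O(\epsilon^{-4})$ | — |
| Smoothed GDA/PLDA [19, 11] | GS | $\mathcal O(\epsilon^{-2})$ | regularity |
| Multi-loop methods [12, 15] | GS | $\tilde{\mathcal O}(\epsilon^{-5/2})$ | — |
| **This paper** | GS (maximum norm) | $\tilde\Theta(\epsilon^{-2})$ | — |
| Proximal linear method [5] | OS | $\mathcal O(m\epsilon^{-2})$ | — |
| Multi-loop methods [17, 21] | OS | $\tilde{\mathcal O}(\epsilon^{-3})$ | — |
| **This paper** | OS | $\tilde\Theta(\epsilon^{-8/3})$ | — |

The closest techniques come from bilinear games. Karmarkar, O'Carroll and Sidford [7, 8] alternate between optimization steps and corrections of a matrix model, measured in a reweighted Frobenius norm. They obtain $\tilde{\mathcal O}(\epsilon^{-2/3})$ matrix-vector products, matching a lower bound of Kornowski and Shamir [9]. We borrow this alternation. Applying their rate to each proximal linear subproblem already suggests the upper exponent $8/3$. The $\epsilon^{-2}$ rate and the full trade-off rely instead on sharing work across subproblems whose matrices change. To our knowledge, these results, the ratcheted penalty and the nonconvex lower bound are new.

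## 2. Preliminaries

Unmarked norms are Euclidean. Maxima and inequalities between vectors are coordinatewise. For $w\ge0$, write $\|q\|_w^2:=\sum_iw_iq_i^2$.

**Assumption 2.1 (Problem setup)** *We have $m\ge2$. Each $c_i:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient of norm at most $G$. The initial point satisfies $f(x^0)-\inf f\le\Delta$.*

**Definition 2.2 (Stationarity measures)** *Let $x\in\mathbb R^n$ and $y\in\mathcal Y$.*

*(a) The pair $(x,y)$ is $(\epsilon,\delta)$-stationary if $\|J(x)^\top y\|\le\epsilon$ and $f(x)-F(x,y)\le\delta$. It is strongly $(\epsilon,\delta)$-stationary if, in addition, $y_i=0$ whenever $c_i(x)<f(x)-\delta$.*

*(b) The pair is an $\epsilon$-GS if $\|\nabla_xF(x,y)\|\le\epsilon$ and $\operatorname{dist}_\infty(0,-\nabla_yF(x,y)+\partial\iota_{\mathcal Y}(y))\le\epsilon$, where $\iota_{\mathcal Y}$ is the indicator function of $\mathcal Y$.*

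*(c) The point $x$ is an $\epsilon$-OS if $2L\|x-\operatorname{prox}_{f/(2L)}(x)\|\le\epsilon$.*

A strongly $(\epsilon,\epsilon)$-stationary pair is an $\epsilon$-GS. An $(\epsilon/4,\epsilon^2/(16L))$-stationary pair gives an $\epsilon$-OS. Both facts follow from Lemma 1. The maximum norm in (b) is dual to the natural norm of the simplex. Remark 3.6 treats the Euclidean residual used in [1].

## 3. Convergence Analysis of Ratcheted PLDA

Fix $\tau>0$ and a level $t\in\mathbb R$. For $v\in\mathbb R^m$ and a positive vector $\pi$, define

$$E_i(v):=e^{(v_i-t)/\tau},\qquad h_\pi(v):=\frac\tau2\sum_{i=1}^m\ \min_{\varpi\ge\pi_i}\Big(\varpi+\frac{E_i(v)^2}{\varpi}\Big).$$

The function $h_\pi$ is convex, increasing and continuously differentiable. Its Bregman distance is

$$D_\pi(v',v):=h_\pi(v')-h_\pi(v)-\langle\nabla h_\pi(v),v'-v\rangle.$$

The *ratchet* $\pi\leftarrow\max\{\pi,E(v)\}$ leaves $h_\pi(v)$ unchanged, while $h_\pi\ge\frac\tau2\|\pi\|_1$ always holds. Similar functions of a running maximum appear in pathwise proofs of Doob's inequalities [2].

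The algorithm maintains a point $x$, a smoothed multiplier $z\ge0$, weights $\pi$, and an estimate $A$ of $J(x)$. Its parameters are $\tau$, $r\ge64L$ and $\bar\beta\in(0,2^{-8}]$. Set

$$\sigma:=\frac{\sqrt{r\tau}}{8\bar\beta},\qquad \eta:=\tau\min\Big\{\frac1{256},\frac{\sigma^2}{64G^2}\Big\},\qquad\omega:=\frac{\sigma}{5L}.$$

At the current state, let

$$y:=\nabla h_\pi(c(x)),\quad p:=J(x)^\top z,\quad R:=J(x)-A,\quad d:=\frac{c(x-\bar\beta p/r)-c(x)}{\bar\beta}. \tag{3.1}$$

The matrix $R$ is unknown, but one oracle call gives $R^\top y$. For $\beta\in(0,\bar\beta]$ and $\lambda:=r/\beta^2$, the proximal linear correction is

$$u:=\operatorname*{argmin}_{u'\in\mathbb R^n}\Big\{h_\pi\big(c(x)+\beta d+Au'\big)+\langle R^\top y,u'\rangle+\frac\lambda2\|u'\|^2\Big\}. \tag{3.2}$$

We associate with it

$$\hat v:=c(x)+\beta d+Au,\quad \hat y:=\nabla h_\pi(\hat v),\quad D:=D_\pi(c(x),\hat v),\quad U:=\lambda\|u\|^2.$$

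The sum $D+U$ is continuous in $\beta$. It tends to zero as $\beta\downarrow0$, because strong convexity of (3.2) keeps $\lambda\|u\|$ bounded. Hence Step 2 below can be carried out by bisection, without oracle calls.

---

**Algorithm 1: Ratcheted Proximal Linear Descent Ascent (Ratcheted PLDA)**

**Input:** $x=x^0$ and $\tau,r,\bar\beta$.

0. *Start an epoch.* Set $t:=\tau\log\sum_ie^{c_i(x)/\tau}$, $\pi:=E(c(x))$, $z:=0$ and $A:=0$.
1. Compute $y$, $p$, $R^\top y$ and $d$ from (3.1).
2. Take $\beta=\bar\beta$ if this gives $D+U\le\eta$. Otherwise take $\beta<\bar\beta$ with $\eta/2\le D+U\le\eta$. Set $g:=J(x)^\top\hat y$ and $\xi:=g+\lambda u$.
3. For each nonzero vector among $u$ and $\xi$, let $a$ be its normalization and compute
$$q(a):=\frac{c(x+\omega a)-c(x)}\omega-Aa.$$
*Null step.* If $\|q(a)\|_\pi>\sigma$ for one such $a$, replace each row $A_i$ by the projection of $A_i+q_i(a)a^\top$ onto the ball of radius $G$. Go to Step 1.
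4. *Serious step.* Otherwise set, in this order,
$$x\leftarrow x-\tfrac\beta rp+u,\qquad z\leftarrow z+\beta(\hat y-z),\qquad\pi\leftarrow\max\{\pi,E(c(x))\}.$$
Go to Step 0 if $\|E(c(x))\|_1\le\frac12$, and to Step 1 otherwise.

---

Each iteration makes $\mathcal O(1)$ oracle calls. As in [1], the convex subproblem is solved exactly and its arithmetic cost is not counted. We call a serious step *full* if $\beta=\bar\beta$. The choice of $\beta$ is in the spirit of the large-step rule of [13].

The analysis uses the potential function

$$\Phi:=\underbrace{h_\pi(c(x))}_{\text{Ratcheted penalty}}+\underbrace{\frac1{2r}\|J(x)^\top z\|^2}_{\text{Primal residual}},$$

which equals $\tau$ at the start of an epoch. Its second term plays the role of the kinetic energy in [6]. Put

$$P:=\frac\beta r\|p\|^2,\qquad Q:=P+D+U.$$

We first show that the two probes in Step 3 certify all the accuracy that a step needs.

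**Proposition 3.1 (Model error bound)** *At every serious step,*

$$\|Ru\|_{\hat y}^2\le\frac{\tau U}{16}\qquad\text{and}\qquad\|\xi\|^2\le\frac{\lambda D}4.$$

These estimates make the potential decrease with no remainder term. This is why no KŁ condition is needed.

**Proposition 3.2 (Sufficient decrease property)** *Every serious step decreases $\Phi$ by at least $Q/5$. Consequently, $\sum Q\le5\tau$ over the serious steps of an epoch.*

Next, the smoothed multiplier stays nearly optimal for the inner maximization.

**Proposition 3.3 (Dual gap bound)** *Once an epoch has made $\lceil1/\bar\beta\rceil$ full steps, each of its later iterations starts with*

$$\|z\|_1\ge\tfrac1{64}\qquad\text{and}\qquad f(x)-F(x,z/\|z\|_1)\le192\,\tau(7+\log m).$$

Finally, the ratchet makes the cost of learning the Jacobian independent of both dimensions.

**Proposition 3.4 (Number of null steps)** *An initial part of an epoch with $S$ serious steps contains at most $S+11G^2/\sigma^2$ null steps.*

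Together, these give the main theorem. All constants hidden in $\mathcal O$ are absolute.

**Theorem 3.5** *Suppose that Assumption 2.1 holds, $0<\epsilon\le G$ and $0<\delta\le\Delta$. With the parameters and stopping tests of Appendix E, Algorithm 1 finds:*

*(a) a strongly $(\epsilon,\delta)$-stationary pair in*

$$\mathcal O\Big(\frac{L\Delta}{\epsilon^2}+\frac{G\Delta}{\epsilon\delta}\log\frac{mG}\epsilon\Big)$$

*oracle calls;*

*(b) if $\delta\ge\epsilon^2/L$, an $(\epsilon,\delta)$-stationary pair in $\mathcal O(\mathsf T\log m)$ oracle calls, where*

$$\mathsf T:=\frac{L\Delta}{\epsilon^2}\Big(1+\Big(\frac{G\epsilon}{L\delta}\Big)^{2/3}\Big).$$

*In particular, for small $\epsilon$, an $\epsilon$-GS costs $\tilde{\mathcal O}((L+G)\Delta\epsilon^{-2})$ calls, and an $\epsilon$-OS costs $\mathcal O(L\Delta G^{2/3}\epsilon^{-8/3}\log m)$ calls.*

**Remark 3.6** Taking $\delta=\epsilon/\sqrt m$ in (a) bounds the Euclidean dual residual by $\epsilon$ in $\tilde{\mathcal O}((L+\sqrt mG)\Delta\epsilon^{-2})$ calls. The primal measure of [1] is the gradient norm of a Moreau envelope of $F(\cdot,y)$. It is at most $2\|\nabla_xF(x,y)\|$ when the proximal weight is at least $2L$. Thus the exponent $2$ also holds for the measure of [1] without regularity, at the price of this factor $\sqrt m$.

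The same rate yields approximate Fritz John points of nonlinear programs.

**Corollary 3.7** *Consider minimizing $c_1$ subject to $c_i\le0$ for $i\ge2$, with the smoothness and gradient bounds of Assumption 2.1. Suppose that $x^0$ is feasible and at most $\Delta$-suboptimal. Within the bound of Theorem 3.5(a), one can find $x$ and $y\in\mathcal Y$ with $\|J(x)^\top y\|\le\epsilon$ such that, for every $i\ge2$, we have $c_i(x)\le\delta$, and $y_i=0$ if $c_i(x)<-2\delta$.*

## 4. Lower Complexity Bound

The dependence on both tolerances in Theorem 3.5(b) is optimal up to logarithms.

**Theorem 4.1** *There is an absolute constant $C$ with the following property. Let $\epsilon^2/L\le\delta\le\Delta/C$ and $L\Delta\le G^2$. For every deterministic algorithm, there is an instance of Assumption 2.1, with $n=\mathcal O(\mathsf T)$ and $m=\mathcal O(\mathsf T^2)$, on which it needs*

$$\Omega\big(\mathsf T/\log(\Delta/\delta)\big)$$

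*oracle calls to output an $(\epsilon,\delta)$-stationary pair. For $\delta=\epsilon^2/L$, the same bound holds for outputting an $\epsilon$-OS.*

The construction is a zero-chain [4] whose links are separated by dual chains, as in [10]. Following [9], the dual chains are hidden in the simplex by vectors with nearly flat entries. One function $c_i$ can carry only a limited number of chains without violating its gradient bound. We therefore distribute the chains over groups of functions at different heights. The main step is to show that ties between groups create no stationary points.

## 5. Conclusion and Future Directions

We have determined the deterministic first-order complexity of (1.1) up to logarithmic factors. Its exponent is $2$ for game stationarity and $8/3$ for optimization stationarity, with no KŁ condition or strict complementarity.

Algorithm 1 stores a Jacobian estimate and solves convex model problems, so these results concern oracle calls and not running time. It remains open whether a method with $\mathcal O(m+n)$ memory can attain the same rates, and whether randomization can improve the exponent $8/3$. Other natural extensions are general closed convex constraints on $x$ and nonsmooth composite functions $c_i$.

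## Appendix A. Organization of the Appendix

- Notation and technical lemmas are in A.1 and A.2.
- Sections B and C prove Propositions 3.1 and 3.2.
- Section D proves Propositions 3.3 and 3.4.
- Section E proves Theorem 3.5 and Corollary 3.7.
- Section F proves Theorem 4.1.

### A.1. Notations

Within an iteration, $h:=h_\pi$ and $J:=J(x)$. A superscript $+$ denotes a value after a serious step, and $s:=x^+-x=u-\beta p/r$. The all-ones vector is $\mathbf 1$.

We argue by induction that every iteration starts with

$$\Phi\le\tau,\quad E(c(x))\le\pi,\quad\|E(c(x))\|_1>\tfrac12,\quad z\ge0,\quad\|z\|_1\le3,\quad\max_i\|A_i\|\le G. \tag{I}$$

This holds at the start of an epoch and is preserved by null steps. Sections B and C assume (I), and Section C closes the induction.

### A.2. Useful Technical Lemmas

**Lemma 1** *If $(x,y)$ is $(\epsilon,\delta)$-stationary, then $x$ is a $2(\epsilon+\sqrt{L\delta})$-OS. If it is strongly $(\epsilon,\delta)$-stationary, its dual residual is at most $\delta$ in the maximum norm and at most $\sqrt m\,\delta$ in the Euclidean norm.*

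**Proof** Let $x'=\operatorname{prox}_{f/(2L)}(x)$ and $\rho=\|x'-x\|$. Since $f+L\|\cdot-x\|^2$ is $L$-strongly convex,

$$f(x)-\tfrac{3L}2\rho^2\ge f(x')\ge F(x',y)\ge f(x)-\delta-\epsilon\rho-\tfrac L2\rho^2.$$

Hence $\rho\le\epsilon/L+\sqrt{\delta/L}$.

For the second claim, take the vector with entries $f(x)$ on the support of $y$ and $c_i(x)$ elsewhere. It belongs to $\partial\iota_{\mathcal Y}(y)$ and differs from $c(x)$ by at most $\delta$ in each entry. ■

**Lemma 2** *Let $v,v'\in\mathbb R^m$, $y=\nabla h_\pi(v)$, $y'=\nabla h_\pi(v')$ and $\pi'=\max\{\pi,E(v)\}$.*

*(a) We have $y_i=E_i(v)^2/\pi_i'\le E_i(v)$, $\pi'\le\pi+y$, and*

$$h_\pi(v)=h_{\pi'}(v)=\tfrac\tau2(\|\pi'\|_1+\|y\|_1)\ge\tau\|E(v)\|_1.$$

*(b) $D_\pi(v',v)\ge\frac\tau4\sum_i(y_i-y_i')^2/\max\{y_i,y_i'\}$.*

*(c) If $\|v'-v\|_\infty\le\tau/3$, then $y'\le2y$ and $D_\pi(v',v)\le\frac2\tau\|v'-v\|_y^2$.*

**Proof** The minimum defining $h_\pi$ is attained at $\varpi=\pi_i'$. Its $i$th summand $\phi$ is therefore $\frac\tau2(\pi_i+E_i^2/\pi_i)$ when $E_i\le\pi_i$, and $\tau E_i$ otherwise. This function is $C^1$, and (a) follows.

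Away from the junction, $0<\phi''\le2\phi'/\tau$. Substituting $\upsilon=\phi'(w)$ in $\int_{v_i}^{v_i'}(\phi'(w)-y_i)\,dw$ gives (b). Within distance $\tau/3$ of $v_i$, we have $\phi'\le e^{2/3}y_i\le2y_i$ and thus $\phi''\le4y_i/\tau$. This gives (c). ■

## Appendix B. Proof of Proposition 3.1 — Model Error Bound

By (I) and Lemma 2(a),

$$\|\pi\|_1\le2,\quad y\le\pi,\quad f(x)\le t,\quad\|p\|^2\le2r\tau,\quad\max_i\|R_i\|\le2G. \tag{B.1}$$

Also $\|y\|_1\le1$, and the Cauchy-Schwarz inequality gives

$$\|y\|_1\ge\|E(c(x))\|_1^2/\|\pi\|_1\ge\tfrac18.$$

Let $w:=\max\{y,\hat y\}$ and $\zeta_i:=4(y_i-\hat y_i)^2/w_i$. Lemma 2(b) gives

$$\|\zeta\|_1\le16D/\tau\le16\eta/\tau\le\tfrac1{16}.$$

If $w_i>2\min\{y_i,\hat y_i\}$, then $\zeta_i\ge w_i$. Thus $w\le2\min\{y,\hat y\}+\zeta$, which implies

$$\tfrac1{32}\le\|\hat y\|_1\le3\qquad\text{and}\qquad w\le2\pi+\zeta. \tag{B.2}$$

For a unit vector $a$, Taylor's theorem gives $\|q(a)-Ra\|_\infty\le L\omega/2=\sigma/10$. Hence

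$$\|q(a)-Ra\|_\pi\le0.15\,\sigma. \tag{B.3}$$

At a serious step, each probed direction therefore satisfies $\|Ra\|_\pi^2\le\frac32\sigma^2$. By (B.2),

$$\|Ra\|_w^2\le3\sigma^2+4G^2\cdot\frac{16\eta}\tau\le4\sigma^2\le\frac{\lambda\tau}{16}. \tag{B.4}$$

Taking $a=u/\|u\|$ proves the first claim.

The optimality condition of (3.2) is $A^\top\hat y+R^\top y+\lambda u=0$, so $\xi=R^\top(\hat y-y)$. For $a=\xi/\|\xi\|$, Cauchy-Schwarz, Lemma 2(b) and (B.4) yield

$$\|\xi\|^2=\langle\hat y-y,Ra\rangle^2\le\frac{4D}\tau\|Ra\|_w^2\le\frac{\lambda D}4.$$

Each claim is trivial when the corresponding vector is zero. ■

## Appendix C. Sufficient Decrease Property of the Potential Function

Consider a serious step, and put $\tilde p:=J^\top z^+=(1-\beta)p+\beta g$. Since $g=\xi-\lambda u$, Proposition 3.1 gives

$$\|g\|^2\le2\lambda(D+U). \tag{C.1}$$

The definitions of $P$ and $U$, together with $\beta\le\frac12$, then give

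$$\|s\|\le\frac\beta r\|p\|+\|u\|\le\sqrt{\frac{2\beta Q}r},\qquad\|\tilde p\|\le\sqrt{\frac{2rQ}\beta}. \tag{C.2}$$

**The penalty.** Let $\rho:=L\bar\beta Q/r\le2^{-14}Q$. Taylor's theorem, applied to $d$ and to $c(x^+)$, shows that

$$\|\hat v+Ru-c(x)-Js\|_\infty\le\rho,\qquad\|c(x^+)-c(x)-Js\|_\infty\le\rho. \tag{C.3}$$

In particular, $c(x^+)\le\hat v+Ru+2\rho\mathbf 1$. Moreover,

$$Q\le2\bar\beta\tau+\eta\le\tau,\qquad\|Ru\|_\infty\le2G\bar\beta\sqrt{\eta/r}\le\tau/32.$$

Lemma 2(c) therefore applies with base point $\hat v$. With (B.2), it gives $\|\nabla h\|_1\le6$ on the segment from $\hat v+Ru$ to $\hat v+Ru+2\rho\mathbf 1$. Monotonicity of $h$ and Proposition 3.1 now imply

$$h(c(x^+))\le h(\hat v+Ru)+12\rho\le h(\hat v)+\langle\hat y,Ru\rangle+\frac U8+12\rho.$$

Substitute $h(\hat v)=h(c(x))+\langle\hat y,\hat v-c(x)\rangle-D$ and use (C.3). Since $15\rho\le Q/1000$,

$$h(c(x^+))-h(c(x))\le\langle g,s\rangle-D+\frac U8+\frac Q{1000}. \tag{C.4}$$

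By Lemma 2(a), updating $\pi$ does not change $h(c(x^+))$.

**The primal residual.** Expanding the square gives

$$\frac{\|\tilde p\|^2-\|p\|^2}{2r}=\frac\beta r\langle g,p\rangle-P+\frac{\|g-p\|^2}{2\lambda}. \tag{C.5}$$

By (C.1), the identity $\|p\|^2/\lambda=\beta P$, and $\beta\le2^{-8}$,

$$\frac{\|g-p\|^2}{2\lambda}\le\frac{\|g\|^2}{2\lambda}+\sqrt{2\beta P(D+U)}+\frac{\beta P}2\le\frac{\|g\|^2}{2\lambda}+\frac Q{20}. \tag{C.6}$$

By (B.2), $z^+\ge0$ and $\|z^+\|_1\le3$. Hence $\|p^+-\tilde p\|\le3L\|s\|$, and (C.2) gives

$$\frac{\|p^+\|^2-\|\tilde p\|^2}{2r}\le\Big(\frac{6L}r+\frac{9\beta L^2}{r^2}\Big)Q\le\frac Q{10}. \tag{C.7}$$

**Combining the estimates.** We have $\langle g,s\rangle+\frac\beta r\langle g,p\rangle=\langle g,u\rangle$, and Proposition 3.1 gives

$$\langle g,u\rangle+\frac{\|g\|^2}{2\lambda}=\frac{\|\xi\|^2}{2\lambda}-\frac U2\le\frac D8-\frac U2.$$

Together with (C.4)–(C.7), this yields

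$$\Phi^+-\Phi\le-P-\tfrac78D-\tfrac38U+0.151\,Q\le-Q/5.$$

Thus $\Phi^+\le\tau$. Step 4 enforces the two conditions on $E(c(x))$ in (I), so the induction is complete. Since $\Phi\ge0$, summation gives $\sum Q\le5\tau$. ■

## Appendix D. Dual Gap and Number of Null Steps

**Proof of Proposition 3.3** Let $\Gamma:=\langle z,t\mathbf 1-c(x)\rangle$, which is zero at the start of an epoch. At a serious step,

$$\Gamma^+=(1-\beta)\Gamma+\beta\langle\hat y,t\mathbf 1-\hat v\rangle+\beta\langle\hat y,\hat v-c(x)\rangle-\langle z^+,c(x^+)-c(x)\rangle.$$

We bound the three inner products in turn. First, $\hat y\le E(\hat v)$, so Jensen's inequality gives

$$\langle\hat y,t\mathbf 1-\hat v\rangle\le\tau\sum_i\hat y_i\log\frac1{\hat y_i}\le\tau\|\hat y\|_1\log\frac m{\|\hat y\|_1}\le\tau(3\log m+1).$$

Second, Lemma 2(a) gives

$$\langle\hat y,\hat v-c(x)\rangle=D+h(\hat v)-h(c(x))\le\eta+\tfrac\tau2(\|\pi\|_1+2\|\hat y\|_1)\le5\tau.$$

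Third, by (C.2),

$$|\langle z^+,c(x^+)-c(x)\rangle|\le\|\tilde p\|\|s\|+\tfrac{3L}2\|s\|^2\le3Q.$$

Induction and Proposition 3.2 now yield

$$\Gamma\le\tau(3\log m+6)+3\sum Q\le3\tau(7+\log m).$$

By (B.2), $\|z\|_1\ge\frac1{32}\big(1-\prod(1-\beta)\big)$, where the product runs over the serious steps so far. After $\lceil1/\bar\beta\rceil$ full steps, this is at least $1/64$. Finally, $f(x)\le t$ implies $f(x)-F(x,z/\|z\|_1)\le\Gamma/\|z\|_1$. ■

**Proof of Proposition 3.4** We use a weighted version of the Frobenius potential of [3]:

$$\Psi:=\sum_i\pi_i\|R_i\|^2.$$

It is nonnegative and starts at a value of at most $G^2$.

At a null step, with $q=q(a)$,

$$\|R_i-q_ia^\top\|^2=\|R_i\|^2-(R_ia)^2+(q_i-R_ia)^2.$$

The projection cannot increase the error, because $\|\nabla c_i(x)\|\le G$. By (B.3), $\Psi$ decreases by at least $(0.85^2-0.15^2)\sigma^2\ge\sigma^2/2$.

At a serious step, each $R_i$ moves by at most $L\|s\|$ and has norm at most $2G$. Therefore

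$$\Psi^+-\Psi\le4G^2\|\pi^+-\pi\|_1+8GL\|s\|.$$

The vector $\pi$ is nondecreasing, starts with mass $1$, and never has mass above $2$. The first terms thus sum to at most $4G^2$. By (C.2), Cauchy-Schwarz and Proposition 3.2, the second terms sum to at most

$$8GL\sqrt{10\bar\beta\tau S/r}\le G\sigma\sqrt S.$$

The number of null steps is therefore at most

$$\frac2{\sigma^2}\big(5G^2+G\sigma\sqrt S\big)\le S+\frac{11G^2}{\sigma^2}.\qquad■$$

## Appendix E. Proof of Theorem 3.5

The first level satisfies $t\le f(x^0)+\tau\log m$. Each completed epoch lowers $t$ by at least $\tau\log2$, and $t\ge f(x)$ throughout. Both choices of $\tau$ below satisfy $\tau\log m\le\delta\le\Delta$, so there are $\mathcal O(\Delta/\tau)$ epochs. Also,

$$\frac\tau\eta+\frac{G^2}{\sigma^2}=\mathcal O\Big(1+\frac{G^2\bar\beta^2}{r\tau}\Big). \tag{E.1}$$

**Part (a).** Take

$$\tau=\frac\delta{\log(2^{10}mG/\epsilon)},\qquad r=\max\Big\{64L,\frac{G\epsilon}\tau\Big\},\qquad\bar\beta=2^{-8}.$$

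After Step 2, form a copy of $\hat y$ with the entries satisfying $c_i(x)<f(x)-\delta$ set to zero. If the copy is nonzero, normalize it to $y^\circ\in\mathcal Y$. Stop if $\|J(x)^\top y^\circ\|\le\epsilon$.

We claim that the test succeeds at any serious step with

$$Q<Q_0:=\min\{\eta/2,\ 2^{-33}\epsilon^2/r\}.$$

Such a step is full, so (C.1) gives $\|g\|\le\epsilon/256$. By (C.2) and $\eta\le16r\tau^2/G^2$,

$$\|\hat v-c(x)\|_\infty\le G\Big(\frac\beta r\|p\|+\|u\|\Big)\le\tau.$$

Since $\hat y\le E(\hat v)$ and $f(x)\le t$, the deleted entries have total mass at most $me^{1-\delta/\tau}\le\epsilon/(256G)$. By (B.2), the remaining mass is at least $1/64$. Hence

$$\|J(x)^\top y^\circ\|\le64\Big(\frac\epsilon{256}+\frac\epsilon{256}\Big)\le\epsilon,$$

as claimed.

Before termination, an epoch therefore has at most $5\tau/Q_0$ serious steps. By Proposition 3.4 and (E.1), its number of iterations is

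$$\mathcal O\Big(1+\frac{r\tau}{\epsilon^2}+\frac{G^2}{r\tau}\Big)=\mathcal O\Big(\frac{r\tau}{\epsilon^2}\Big),$$

where we used $r\tau\ge G\epsilon\ge\epsilon^2$. Multiplying by the number of epochs proves (a).

**Part (b).** With $\ell:=7+\log m$, take

$$\tau=\frac\delta{192\ell},\qquad r=64L\ell,\qquad\bar\beta=\min\Big\{2^{-8},\Big(\frac{L\delta}{G\epsilon}\Big)^{2/3}\Big\}.$$

After Step 1, stop if $z\ne0$ and $(x,z/\|z\|_1)$ is $(\epsilon,\delta)$-stationary.

A serious step that is not full has $Q\ge\eta/2$. By Proposition 3.3, every full step after the first $\lceil1/\bar\beta\rceil$ of an epoch has $\|p\|>\epsilon/64$, unless we stop. It then has $Q\ge2^{-12}\bar\beta\epsilon^2/r$.

Since $r\tau=L\delta/3$, Propositions 3.2 and 3.4 and (E.1) bound the length of an epoch by

$$\mathcal O\Big(\frac1{\bar\beta}+\frac{L\delta}{\bar\beta\epsilon^2}+\frac{G^2\bar\beta^2}{L\delta}\Big)=\mathcal O\Big(\frac{L\delta}{\bar\beta\epsilon^2}\Big).$$

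Here we used $L\delta\ge\epsilon^2$ and the choice of $\bar\beta$. There are $\mathcal O(\ell\Delta/\delta)$ epochs, which proves (b). The GS and OS statements follow from Lemma 1. ■

**Proof of Corollary 3.7** From a feasible point $\bar x$, run the method of part (a) on $(c_1-c_1(\bar x),c_2,\dots,c_m)$. The maximum of these functions is zero at $\bar x$. Interrupt the run if the maximum falls below $-\delta$. The count above applies to this run with $\Delta$ replaced by $\delta$.

If the stopping test succeeds, the maximum lies in $[-\delta,\tau\log m]\subseteq[-\delta,\delta]$, and the returned pair has the required properties. Otherwise we have a feasible point whose objective is lower by more than $\delta$, and we restart there. At most $1+\Delta/\delta$ runs are needed. ■

## Appendix F. Proof of Theorem 4.1

### F.1. The hard instance

Let $B,K,N\ge1$ be integers, and put $T:=KB$ and $n_0:=T(N+1)$. Split $x\in\mathbb R^{n_0}$ into blocks $x^j=(x^j_0,\dots,x^j_N)$, $1\le j\le T$. Write $a_j:=x^j_0$ for the head of block $j$ and $b_j:=x^j_N$ for its tail. Set $b_0:=64$.

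Fix a smooth nondecreasing function $\mu$ with $\mu=0$ on $(-\infty,1]$, $\mu=1$ on $[2,\infty)$ and $\mu'\le2$. Define

$$\alpha_j:=\|x^j\|^2+\frac{b_{j-1}^2}{1024},\qquad\gamma_j(x):=-\mu(\alpha_j)\,a_j+\mu\Big(\frac{b_j^2}{2048}\Big)b_j.$$

Then

$$|\gamma_j+a_j-b_j|\le66. \tag{F.1}$$

Wherever a derivative of $\mu$ is nonzero, the variables in its argument are bounded in norm. So the gradient and Hessian of $\gamma_j$ are bounded by absolute constants. Each $\gamma_j$ involves only blocks $j-1$ and $j$. Hence there is an absolute $\kappa\ge1$ such that every sum of distinct $\gamma_j$ has a $\kappa$-Lipschitz gradient of norm at most $\kappa\sqrt T$.

To block $j$, associate the $N$ consecutive differences of the sequence

$$a_j/\sqrt N,\ x_1^j,\ \dots,\ x_{N-1}^j,\ b_j/\sqrt N.$$

Their sum is $(a_j-b_j)/\sqrt N$. They all vanish on the vector

$$\chi:=(1,N^{-1/2},\dots,N^{-1/2},1),\qquad\|\chi\|\le\sqrt3.$$

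Group $k$, for $1\le k\le K$, consists of the blocks with $(k-1)B<j\le kB$. Let $C_kx\in\mathbb R^{BN}$ list the differences of its blocks. Then $\|C_k\|\le2$.

Let $M:=4n_0$. Take any matrices $\Xi_k\in[-1,1]^{M\times BN}$, each having pairwise orthogonal columns of squared norm at least $M/2$. With $H:=100B(1+\log K)$, define $m=2KM$ functions by

$$\Lambda_{k,i,\pm}(x):=\pm N\sqrt{2B}\,(\Xi_kC_kx)_i,\qquad c_{k,i,\pm}(x):=\Lambda_{k,i,\pm}(x)+\sum_{j>(k-1)B}\gamma_j(x)-kH.$$

Each linear form $\Lambda_{k,i,\pm}$ has norm at most $3BN^{3/2}$. Orthogonality of the columns gives $\|\Xi_kv\|_\infty\ge\|v\|/\sqrt2$ for all $v$. Therefore

$$\max_{i,\pm}\Lambda_{k,i,\pm}(x)\ge N\sqrt B\,\|C_kx\|\ge\sum_{j\text{ in group }k}(a_j-b_j).$$

By (F.1), for every $k$,

$$f(x)\ge\sum_{j>kB}\gamma_j(x)-66B-kH. \tag{F.2}$$

Since $f(0)=-H$, the case $k=K$ gives $f(0)-\inf f\le KH$.

### F.2. Absence of stationary points

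**Lemma 3** *If $|b_T|\le1$, then no $y\in\mathcal Y$ makes $(x,y)$ a $(\frac18,B)$-stationary pair.*

**Proof** Suppose that such a $y$ exists. Let $j^*$ be the last index with $\alpha_j\ge2$; it exists because $\alpha_1\ge4$. Let $k^*$ be its group. Then $b_{j^*}^2\le2048$. For $j>j^*$, we have $\|x^j\|^2<2$ and $|\gamma_j(x)|\le\sqrt2$.

*At least half of the multiplier lies on later groups.* Differentiate along $\chi$ placed in block $j^*$. All the linear forms have derivative zero. The derivative of $\gamma_{j^*}$ is $-1$. That of $\gamma_{j^*+1}$, if present, has absolute value at most

$$2\cdot\frac{2\sqrt{2048}}{1024}\cdot\sqrt2=\frac14.$$

No other $\gamma_j$ changes. If $Y$ is the mass of $y$ on groups $k\le k^*$, stationarity gives $-\sqrt3/8\le-Y+\frac14$. Thus $Y\le\frac12$.

*Later groups cannot carry this much mass.* Define a direction $w$ by $w^j=x^j/(k-k^*)$ when $j$ is in a group $k>k^*$, and $w^j=0$ otherwise. Then

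$$\|w\|^2\le2B\sum_{l\ge1}l^{-2}\le4B.$$

For an index $\iota=(k,i,\pm)$ with $k>k^*$, inequality (F.2) for $k^*$ gives

$$f(x)-c_\iota(x)\ge(k-k^*)(H-66B)-\Lambda_\iota(x).$$

Divide by $k-k^*$ and use $f(x)-c_\iota(x)\ge0$ to obtain

$$\Lambda_\iota(w)\ge H-66B-\big(f(x)-c_\iota(x)\big).$$

For all other indices, $\Lambda_\iota(w)=0$.

For $j>j^*$, the derivatives of $\gamma_j$ and $\gamma_{j+1}$ along $x^j$ have absolute values at most $9\sqrt2$ and $\sqrt2/128$. Their sum is below $13$. Hence every sum of distinct $\gamma_j$ has derivative along $w$ of absolute value at most $13B(1+\log K)$.

Average with the weights $y$, and use $f(x)-F(x,y)\le B$. We obtain

$$\langle J(x)^\top y,w\rangle\ge\tfrac12(H-66B)-B-13B(1+\log K)\ge3B.$$

Stationarity bounds the left side by $\|w\|/8\le\sqrt B/4$, a contradiction. ■

### F.3. The resisting oracle

**Lemma 4** *For every deterministic algorithm making fewer than $n_0$ calls, there are matrices $\Xi_k$ as above and a matrix $V\in\mathbb R^{2n_0\times n_0}$ with orthonormal columns such that the following holds. On the instance $x\mapsto c(V^\top x)$, its output $x$ satisfies $(V^\top x)_{n_0}=0$.*

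**Proof** Number the coordinates $1,\dots,n_0$, block by block. Each row of a matrix $C_k$ involves two consecutive coordinates $l$ and $l+1$. Label the corresponding column of $\Xi_k$ by $l$. Treat the output as a further query, repeated until there are $n_0$ queries.

After receiving query $q$, choose a unit column $V_q$ orthogonal to $V_1,\dots,V_{q-1}$ and to the $x$-parts of the first $q$ queries.

If $q$ labels a column of $\Xi_k$, choose that column as follows. Consider the subspace of $\mathbb R^M$ orthogonal to the earlier columns of $\Xi_k$ and to the vectors $(y_{k,i,+}-y_{k,i,-})_i$ of the first $q$ queries. Its codimension is at most $2n_0=M/2$. Take an extreme point of its intersection with $[-1,1]^M$. At least $M/2$ of its entries are $\pm1$, as required.

We check that the answer to query $q$ does not depend on later choices. At this query, the coordinates of $V^\top x$ numbered $q$ or higher vanish. Columns labelled $q$ or higher therefore contribute nothing to the function values. By their orthogonality to the dual query, they also contribute nothing to the gradient. The remaining columns affect only the first $q$ gradient coordinates.

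The gradients of the $\gamma_j$ are supported on these coordinates as well. Indeed, a partial derivative at a zero coordinate can be nonzero only at a head. At a head numbered above $q$, both the block and the preceding tail vanish, so $\alpha_j=0$.

Thus the answer depends only on $V_1,\dots,V_q$ and on columns already chosen. The final instance is consistent with all answers, and $V_{n_0}$ is orthogonal to the output. ■

### F.4. Scaling

After a translation, $x^0=0$. Let $\nu:=64\kappa\epsilon^2/L$, and use the instance

$$x\longmapsto\nu\,c\big(8\epsilon V^\top x/\nu\big).$$

Values are multiplied by $\nu$ and gradient norms by $8\epsilon$. Each component has an $L$-Lipschitz gradient. Choose

$$B:=\lceil\delta/\nu\rceil,\qquad N:=\Big\lfloor\Big(\frac G{48\epsilon B}\Big)^{2/3}\Big\rfloor,$$

and let $K$ be the largest integer with $\nu KH\le\Delta/\kappa$.

Since $\delta\ge\epsilon^2/L$, we have $B=\Theta(L\delta/\epsilon^2)$. For a large enough absolute constant $C$, it follows that $K\ge1$ and

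$$K=\Theta\Big(\frac{\Delta/\delta}{\log(\Delta/\delta)}\Big).$$

Suppose first that $N\ge1$. The initial gap is at most $\nu KH\le\Delta$. Every component gradient has norm at most

$$8\epsilon\big(\kappa\sqrt{KB}+3BN^{3/2}\big)\le\frac{\sqrt{L\Delta}}{10}+\frac G2\le G.$$

So Assumption 2.1 holds. An $(\epsilon,\delta)$-stationary pair of the scaled instance gives a $(\frac18,B)$-stationary pair of the unscaled one. By Lemmas 3 and 4, the number of calls is at least

$$n_0=KB(N+1)=\Theta\big(\mathsf T/\log(\Delta/\delta)\big).$$

The dimensions are $n=2n_0$ and $m=8Kn_0$.

If $N=0$, use scalar blocks with $a_j=b_j$, and take two copies of the function $\sum_j\gamma_j$. By (F.1), its initial gap is at most $66T\le KH$. When $|b_T|\le1$, the first computation in Lemma 3 gives a partial derivative of at most $-\frac34$. The choice of $V$ in Lemma 4 then yields the same bound.

Finally, suppose that the output $x$ is an $\epsilon$-OS of the scaled instance, and let $x'$ be its proximal point. Then $2L(x-x')$ lies in $\partial f(x')$, the convex hull of the active gradients. Hence $(x',y)$ is $(\epsilon,0)$-stationary for some $y\in\mathcal Y$. In unscaled coordinates, $x'$ is within distance

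$$\frac{8\epsilon}\nu\cdot\frac\epsilon{2L}\le1$$

of $x$. If fewer than $n_0$ calls were made, then $x'$ has $|b_T|\le1$, where we have shown that no such pair exists. ■
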